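# Missing Information Determines the Warm-Start Mixing Time of COSEM Posterior Sampling, up to Logarithms and in Every Subset Order

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In emission computed tomography (ECT), the Poisson model and a prior define a posterior distribution on images. Most statistical reconstruction algorithms compute its mode. The EM algorithm does so by estimating the voxel of origin of every detected count, and ordered subsets methods [3] try to save time by treating part of the data at each step. The COSEM algorithms of Rangarajan, Khurd, Hsiao and Gindi [1] combine the two ideas without a relaxation schedule, as grouped coordinate descent on a complete data objective. The speed of EM near an interior solution is well understood. It is set by the fraction of the complete data information that is missing from the measured data [2].

A mode carries no error bars. If each coordinate minimization in COSEM is replaced by a draw from the corresponding conditional distribution, one obtains a Markov chain that samples the whole posterior and still has no step size. We call it the COSEM sampler. With one subset it is data augmentation [5], and its relatives are used in ECT [6, 7, 8].

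A long-standing rule says that such a sampler is as fast as EM. Its time scale should be $K=1/(1-\gamma)$, where $\gamma$ is the largest fraction of missing information about a *linear* function of the unknowns. The rule is used to design samplers [11] and to diagnose their convergence [12], and it is a theorem for Gaussian models [10]. In general, however, the exact rate is a supremum over all nonlinear functions [9], and linear functions give only a lower bound. An ECT posterior can be far from Gaussian: there may be millions of voxels, many of them nearly empty, and the system matrix may have a null space.

Existing rigorous results do not settle the matter. The bounds in [13] need strong log-concavity and a finite condition number. Those in [14] concern probit regression and are worst-case over the responses. Allocation samplers for mixtures have been analyzed in large-sample limits [15, 16]. The sampling guarantee for the Poisson linear model in [17] assumes a well-specified model and a sample size that is large relative to the dimension. Ordered subsets add a further difficulty, since the scan order can change the mixing time of a Gibbs sampler by a polynomial factor [18].

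In this report, we prove the rule for ECT, up to logarithmic factors and for warm starts. The prior is flat or is the quadratic prior of [1]. For every system matrix, every data set and every choice of ordered subsets, the COSEM sampler mixes from any warm start in $K$ passes times a polylogarithmic factor. From some warm start it needs a number of passes of order at least $K$ divided by a logarithm. No Gaussian approximation, count level, rank condition or subset balance is assumed. To our knowledge, no such instance-by-instance characterization was known for this model, even with one subset. We also bound $K$ by an EM condition number evaluated at the posterior mean, and we show that the warm start cannot be dropped.

## 2 Statement of the Problem

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The object is $\mathbf f\in(0,\infty)^N$. The system matrix has entries $H_{ij}\ge0$ and sensitivities $D_j=\sum_iH_{ij}>0$. Bin $i$ has a known background $r_i\ge0$, mean $\bar g_i(\mathbf f)=[H\mathbf f]_i+r_i$, and integer count $g_i\ge0$. We assume that $\bar g_i\not\equiv0$ whenever $g_i>0$, and that $n=\sum_ig_i\ge1$.

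The prior energy is $\beta\sum_{jj'}w_{jj'}(f_j-f_{j'})^2$, with $\beta\ge0$ and $w_{jj'}\ge0$. The case $\beta=0$ is the flat prior. Call a pair $e=\{j,j'\}$ of distinct voxels an *edge* if $b_e=4\beta(w_{jj'}+w_{j'j})$ is positive, and put $b_j=\sum_{e\ni j}b_e$. The posterior is

$$\pi(\mathbf f)\propto e^{-E_{\rm inc}(\mathbf f)}=p(\mathbf f)\,e^{-U(\mathbf f)},\tag{1}$$

where

$$p(\mathbf f)=\prod_i\bar g_i(\mathbf f)^{g_i},\qquad U(\mathbf f)=\sum_jD_jf_j+\sum_{e=\{j,j'\}}\frac{b_e}{4}(f_j-f_{j'})^2 .$$

It is proper and log-concave. We write $m_j=\mathbb E f_j$ for its mean.

A random initial image is an *$A$-warm start* if its law is at most $A\pi$. Our aim is to find the number of passes through the data needed to bring a warm start close to $\pi$ in total variation.

## 3 Complete Data Posterior

For each detected event $a$, recorded in bin $i(a)$, let $z_a\in\{0,1,\dots,N\}$ be its origin. The value $0$ stands for background, with the convention $H_{i0}f_0=r_i$. For each edge $e=\{j,j'\}$, introduce a real variable $u_e$. With $\bar f_e=(f_j+f_{j'})/2$, we have

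$$\frac{b_e}2\left[(f_j-u_e)^2+(f_{j'}-u_e)^2\right]=\frac{b_e}4(f_j-f_{j'})^2+b_e(u_e-\bar f_e)^2 .$$

The left side is the separable surrogate of [4, 1] when $u_e$ is the previous value of $\bar f_e$. The complete data are $\mathbf y=(\mathbf z,\mathbf u)$, and the joint law

$$\pi(\mathbf f,\mathbf y)\propto\prod_aH_{i(a)z_a}f_{z_a}\,\exp\Big(-\sum_jD_jf_j-\sum_e\frac{b_e}2\sum_{j\in e}(f_j-u_e)^2\Big)$$

has marginal (1). Unmarked expectations refer to this law.

Given $\mathbf f$, the components of $\mathbf y$ are independent, with

$$\Pr(z_a=j\mid\mathbf f)=\frac{H_{i(a)j}f_j}{\bar g_{i(a)}(\mathbf f)},\qquad u_e\mid\mathbf f\sim\mathcal N\Big(\bar f_e,\frac1{2b_e}\Big).\tag{2}$$

Given $\mathbf y$, the voxels are independent, with log-concave densities

$$\pi(f_j\mid\mathbf y)\propto f_j^{B_j}\exp\left(-\tfrac12b_jf_j^2+\zeta_jf_j\right),\tag{3}$$

where $B_j=\#\{a:z_a=j\}$ and $\zeta_j=\sum_{e\ni j}b_eu_e-D_j$.

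Put $Y_j=b_jf_j^2-\zeta_jf_j$. For any polynomial $F$, integration by parts in (3) gives

$$\mathbb E[F(f_j)(Y_j-B_j-1)\mid\mathbf y]=\mathbb E[f_jF'(f_j)\mid\mathbf y].$$

In particular,

$$\operatorname{Cov}(f_j,Y_j\mid\mathbf y)=\mathbb E[f_j\mid\mathbf y],\qquad\operatorname{Var}(Y_j\mid\mathbf y)=B_j+1+b_j\mathbb E[f_j^2\mid\mathbf y].\tag{4}$$

Finally, let $s_j^2=\mathbb E\operatorname{Var}(f_j\mid\mathbf y)$ and define

$$K=\max_{\mathbf c\ne0}\frac{\operatorname{Var}(\mathbf c\cdot\mathbf f)}{\mathbb E\operatorname{Var}(\mathbf c\cdot\mathbf f\mid\mathbf y)}=\max_{\mathbf c\ne0}\frac{\operatorname{Var}(\mathbf c\cdot\mathbf f)}{\sum_jc_j^2s_j^2}\ \ge1.\tag{5}$$

Then $\gamma=1-1/K$ is the Bayesian fraction of missing information for the worst linear function. For the flat prior, $s_j^2=m_j/D_j$, so $K$ depends only on the sensitivities and on the posterior mean and covariance.

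## 4 COSEM Sampling Algorithm

Let $S_1,\dots,S_L$ be an ordered partition of the events and edges into nonempty subsets. Grouping the events by projection angle is one example. The partition and its order may change from pass to pass, provided they are chosen independently of the chain.

- **The COSEM Sampler**
- Draw $\mathbf y$ from (2) at the initial image. Form $B_j$ and $\zeta_j$, and draw $\mathbf f$ from (3).
- **For** each pass $k=1,2,\dots$
  - **For** $l=1,\dots,L$
    * Redraw the components of $\mathbf y$ in $S_l$ from (2), and keep the others.
    * Correct $B_j$ and $\zeta_j$ for the components that changed.
    * Redraw all $f_j$ from (3).

For $\beta=0$, replacing the draws in (2) by their mean counts and those in (3) by their modes gives COSEM-ML. For $\beta>0$ the same replacement, with $u_e=\bar f_e$, gives COSEM-MAP with one difference: we refresh each surrogate variable once per pass, whereas [1] refreshes all of them at every sub-iteration.

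**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every problem in Sec. 2 and every choice of ordered subsets.*

*(a) Let $A\ge1$ and $0<\varepsilon\le1/2$. From any $A$-warm start, the law of $(\mathbf f,\mathbf y)$ after $k$ passes is within total variation distance $\varepsilon$ of $\pi$ whenever*

$$k\ge CK\log^{12}\frac{(n+2)NKA}{\varepsilon}.$$

*(b) There is a $2$-warm start from which the law of $\mathbf f$ after $k$ passes is at total variation distance at least $1/4$ from $\pi$ whenever*

$$k+1\le\frac{cK}{\log(2NK)}.$$

We will use the following operators on $L^2(\pi)$. Let $\Pi=\mathbb E[\,\cdot\mid\mathbf y]$. For a set $I$ of events and edges, let $P_I=\mathbb E[\,\cdot\mid\mathbf f,\mathbf y_{I^c}]$. These are orthogonal projections. Conditional independence gives $P_IP_{I'}=P_{I\cup I'}$, and hence

$$\|(1-P_I)G\|^2\le\sum_{a\in I}\|(1-P_a)G\|^2,\tag{6}$$

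where $a$ now ranges over both events and edges.

The successive values of $\mathbf y$ form a Markov chain. Sub-iteration $l$ acts on functions of $\mathbf y$ by the self-adjoint operator $\psi\mapsto\Pi P_{S_l}\psi$, and it acts in the same way on densities relative to $\pi$. We write

$$\mathcal E(\psi)=\mathbb E\operatorname{Var}(\psi\mid\mathbf f).$$

## 5 Convergence Proof for the COSEM Sampler

The proof of Theorem 1(a) has two parts. Secs. 5.1–5.4 establish the following weak Poincaré inequality, in the sense of [30].

**Proposition 2.** *For $0<\delta\le1/2$ and every function $\psi(\mathbf y)$ with values in $[0,1]$,*

$$\operatorname{Var}\psi\le CK\log^8\Big(\frac{(n+2)NK}{\delta}\Big)\,\mathcal E(\psi)+\delta .$$

Secs. 5.5 and 5.6 then show that one pass, in any order, lowers the variance by about $\mathcal E(\psi)$, up to logarithms.

Klartag's bound for the Kannan–Lovász–Simonovits problem [20] reduces nonlinear functions to linear ones in a *fixed* Euclidean metric. The sampler moves in a different metric, because the missing information about $f_j$ blows up as $f_j\to0$. When $N$ is large, a typical image may have many such voxels. The main new step is a trace inequality showing that this costs only logarithmic factors.

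The tools we borrow are needle decomposition [21] and the Neumann problem with Reilly's formula [22]; see also [23] for related work on hit-and-run. Bounding the gradient of a conditional expectation by Fisher information is the Cramér–Rao argument, used for Markov chains in [24]. The dyadic decomposition in Sec. 5.6 is that of Rademacher and Menshov, and a comparable logarithmic loss is known for Gauss–Seidel iterations [19].

### 5.1 Facts about log-concave distributions

Linear images of log-concave distributions are log-concave. We also use the following facts.

**(F1)** If $T$ has a log-concave density $\rho$ with mean $m$ and standard deviation $\sigma$, then $\rho\le1/\sigma$, $\Pr(T\ge m)\ge1/e$, and $\Pr(|T-m|\ge t\sigma)\le e^{1-t}$ [25]. The survival function of $T$ is log-concave, so its hazard rate is nondecreasing.

**(F2)** If also $T>0$, then $q\mapsto\mathbb E T^{q-1}/\Gamma(q)$ is log-concave for $q>0$ [26]. Hence $\sigma\le m$. Moreover, (F1) gives $\Pr(T>tm)\ge e^{-t}$ for $0\le t\le1$, so $\Pr(T\le tm)\le t$.

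**(F3)** For a density $e^{-V}$ on a convex set with $\nabla^2V\succ0$, we have $\operatorname{Var}F\le\mathbb E[\nabla F^T(\nabla^2V)^{-1}\nabla F]$ [27]. In particular, $b_j\operatorname{Var}(f_j\mid\mathbf y)\le1$.

**(F4)** A log-concave distribution on $\mathbb R^N$ with covariance at most $4K$ times the identity satisfies $\operatorname{Var}F\le C_P\,\mathbb E|\nabla F|^2$, with $C_P=CK\log(2N)$ [20]. Consequently, every $1$-Lipschitz $\chi$ satisfies $\Pr(|\chi-\mathbb E\chi|\ge t)\le Ce^{-ct/\sqrt{C_P}}$ [28].

In the last two facts, $\mu$ has a smooth, positive, log-concave density $e^{-V}$ on a compact box $Q$, and covariance at most $2K$ times the identity.

**(F5)** Let $\int F\,d\mu=0$, with $F$ continuous. Up to a null set, $Q$ splits into disjoint segments and points, called *needles*. The measure $\mu$ is a mixture of log-concave probability measures $\mu_\omega$ on these needles, with $\int F\,d\mu_\omega=0$ for almost every $\omega$. There is a single $1$-Lipschitz function $\chi$ that is an arclength parameter on almost every needle [21, Theorems 1.2 and 1.5].

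**(F6)** For every smooth $\phi$ on $Q$, there is a vector field $\mathbf h\in H^1(Q;\mathbb R^N)$ with

$$\int\mathbf h\cdot\nabla\phi\,d\mu=\operatorname{Var}_\mu\phi,\qquad\int|\mathbf h|^2d\mu\le C_P\operatorname{Var}_\mu\phi,\qquad\sum_j\int|\nabla h_j|^2d\mu\le\operatorname{Var}_\mu\phi .$$

To see (F6), first work on a smooth convex domain. Solve $\Delta w-\nabla V\cdot\nabla w=\mathbb E\phi-\phi$ with Neumann boundary conditions, and put $\mathbf h=\nabla w$. Integration by parts gives the identity, and also $\int|\mathbf h|^2d\mu=\operatorname{Cov}(\phi,w)$. The first inequality then follows from (F4). By the weighted Reilly formula [22], $\operatorname{Var}\phi$ equals $\int\|\nabla^2w\|_{\rm HS}^2d\mu$ plus two terms that are nonnegative because $V$ and the domain are convex. This gives the second inequality. For the box, exhaust it by smooth convex domains and take a weak limit.

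### 5.2 The size of the missing information

In Secs. 5.2–5.4 we use the coordinates $x_j=f_j/s_j$, and $\partial_j$ means $\partial/\partial x_j$. By (5), the covariance of $\mathbf x$ is at most $K$ times the identity. By (F2), $\bar x_j=\mathbb E x_j\ge1$. Define

$$\bar B_j(\mathbf x)=\mathbb E[B_j\mid\mathbf x]=x_j\,\partial_j\log p,\qquad J_j(\mathbf x)=1+\frac{\bar B_j(\mathbf x)}{x_j^2}.$$

**Lemma 3.** *(i) Let $\psi(\mathbf y)$ be bounded, and put $\phi(\mathbf x)=\mathbb E[\psi\mid\mathbf x]$. For every vector $\mathbf h$,*

$$(\mathbf h\cdot\nabla\phi)^2\le\operatorname{Var}(\psi\mid\mathbf x)\sum_jJ_jh_j^2.\tag{7}$$

*(ii) We have $\partial_j^2U\le1/2$. For $\Lambda\ge3$ and each $j$, with probability at least $1-7e^{-\Lambda}$,*

$$x_j\le2\Lambda\bar x_j,\qquad\partial_jU\le2\Lambda\bar x_j,\qquad\bar B_j\le4\Lambda(1+\bar x_jx_j).\tag{8}$$

*Proof.* (i) The derivative $\mathbf h\cdot\nabla\phi$ is the conditional covariance of $\psi$ with the score of (2) in direction $\mathbf h$. This score is a sum of independent terms. The events contribute at most $\sum_j\bar B_jh_j^2/x_j^2$ to its variance. The edges contribute

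$$\sum_{e=\{j,j'\}}\frac{b_e}2(s_jh_j+s_{j'}h_{j'})^2\le\sum_jb_js_j^2h_j^2.$$

Since $b_js_j^2\le1$ by (F3), the Cauchy–Schwarz inequality gives (7).

(ii) We have $\partial_j^2U=b_js_j^2/2\le1/2$. Put $\Xi=\partial U/\partial f_j$ and $Z=\mathbb E\,\Xi$. Since $\nabla^2E_{\rm inc}\succeq\nabla^2U$, (F3) gives $\operatorname{Var}\Xi\le b_j/2$. (If the Hessian is singular, add $\epsilon|\mathbf f|^2$ to $E_{\rm inc}$ and let $\epsilon\to0$.) By (2),

$$\Xi'=b_jf_j-\zeta_j=\Xi+\sum_{e\ni j}b_e(\bar f_e-u_e)$$

then has mean $Z$ and variance at most $b_j$.

Let $v=\operatorname{Var}(f_j\mid\mathbf y)$. Since $\operatorname{Cov}(f_j,f_j^2\mid\mathbf y)\ge0$, (4) gives $-\zeta_jv\le\mathbb E[f_j\mid\mathbf y]$. Using $b_jv\le1$, we obtain

$$Zv\le\mathbb E[f_j\mid\mathbf y]+v\,\mathbb E[Z-\Xi'+b_jf_j\mid\mathbf y]\le2\mathbb E[f_j\mid\mathbf y]+v\,\mathbb E\big[|Z-\Xi'|\,\big|\,\mathbf y\big].$$

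Taking expectations,

$$Zs_j^2\le2m_j+(b_j\mathbb Ev^2)^{1/2}\le2m_j+s_j\le3m_j .$$

Thus the affine function $\partial_jU=s_j\Xi$ has mean at most $3\bar x_j$ and variance at most $1$. By (F1) and (F2), each of the first two bounds in (8) fails with probability at most $e^{1-\Lambda}$.

For the third bound, let $\mathbf x'$ be $\mathbf x$ with its $j$th coordinate doubled. Then

$$\frac{p(\mathbf x')}{p(\mathbf x)}=\mathbb E[2^{B_j}\mid\mathbf x]\ge2^{\bar B_j},\qquad U(\mathbf x')-U(\mathbf x)\le x_j\partial_jU+\frac{x_j^2}4 .$$

Since $\mathbb E[\pi(\mathbf x')/\pi(\mathbf x)]=1/2$, Markov's inequality shows that

$$\bar B_j\log2\le\Lambda+x_j\partial_jU+x_j^2/4$$

except with probability $e^{-\Lambda}$. Inserting the first two bounds gives the third. ∎

### 5.3 A trace inequality near the positivity boundary

Fix $0<\delta\le1/2$ and put

$$\Lambda=C_0\log\frac{(n+2)NK}\delta,\qquad\tau=\frac\delta{4N},\qquad Q=\prod_j[\tau,\,2\Lambda\bar x_j],\tag{9}$$

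where $C_0$ is a sufficiently large absolute constant. By (F1) and (F2),

$$\pi(Q^c)\le N(\tau+e^{1-\Lambda})\le\delta/2.$$

Let $\mu$ be $\pi$ conditioned on $Q$. Then $\mu\le2\pi$, so (F4)–(F6) apply to $\mu$. Choose $R=C\Lambda\sqrt{C_P}\ge1$ so that, by (F4), every $1$-Lipschitz $\chi$ satisfies

$$\mu(|\chi-\mathbb E_\mu\chi|\ge R/4)\le Ce^{-\Lambda}.\tag{10}$$

Write $\|F\|_*^2=\int(F^2+R^2|\nabla F|^2)\,d\mu$.

**Lemma 4.** *For each $j$ there is a set $\Omega_j\subset Q$ with $\mu(\Omega_j^c)\le Ce^{-\Lambda}$ such that*

$$\int_{\Omega_j}J_jF^2\,d\mu\le C\Lambda^5\|F\|_*^2\qquad\text{for all }F\in H^1(Q).$$

*Proof.* Since $J_j$ is bounded on $Q$, it is enough to treat smooth $F$. The set that we construct does not depend on $F$.

*Step 1: the weight $1/x_j$.* We find a set $\Omega'$, whose complement has $\mu$-measure at most $Ce^{-\Lambda}$, such that

$$\int_{\Omega'}\frac{\bar x_j}{x_j}F^2\,d\mu\le C\Lambda^2\|F\|_*^2.\tag{11}$$

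Let $m=\mathbb E_\mu x_j$. By (F2), $\mu(x_j\le\bar x_j/4)\le1/2$, so $\bar x_j\le8m$. The region $x_j>m/2$ therefore satisfies (11) trivially.

Apply (F5) to $x_j-m$. On almost every needle, $x_j$ has mean $m$. Let $\sigma_\omega$ and $R_\omega$ be the standard deviations of $x_j$ and of arclength on needle $\omega$, so that $\sigma_\omega\le R_\omega$. We obtain $\Omega'$ by discarding two sets.

- Discard the needles with $R_\omega>R$. On such a needle, $\chi$ has density at most $1/R$, so the event in (10) has conditional probability at least $1/2$. The total mass of these needles is thus at most $Ce^{-\Lambda}$.
- On needles with $\sigma_\omega\le m/(2\Lambda)$, discard the points with $x_j\le m/2$. By (F1), their mass is at most $e^{1-\Lambda}$.

It remains to treat needles with $m/(2\Lambda)<\sigma_\omega\le R_\omega\le R$. Parametrize such a needle by $t=x_j$, and let $\rho$ be the density of $t$. Then $\sigma_\omega|F'(t)|\le R|\nabla F|$.

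Fix $t\le m$. By (F1), the survival function is at least $1/e$ at $t$, and it drops by at most $1/6$ on $[t,t+\sigma_\omega/6]$. Since the hazard rate is nondecreasing, $\rho\ge\rho(t)/2$ on this interval. For any interval $I$ containing $t$,

$$F(t)^2\le\frac2{|I|}\int_IF^2+2|I|\int_IF'^2.$$

It follows that

$$F(t)^2\rho(t)\le\frac{24}{\sigma_\omega}\int(F^2+R^2|\nabla F|^2)\,d\mu_\omega .$$

Multiply by $m/t$ and integrate over $\tau\le t\le m/2$. We have $m/\sigma_\omega\le2\Lambda$ and $\log(m/\tau)\le\log(2\Lambda R/\tau)\le C\Lambda$. Averaging over the needles proves (11).

*Step 2: the remaining singularity.* Put $\eta=1/(2\Lambda\bar x_j)\le1/6$ and $\kappa=\min(1,\bar B_j)$. Call a point of $Q$ *regular* if it satisfies (8). At a regular point with $x_j\le\eta$ we have $\bar B_j\le5\Lambda$, and hence $\bar B_j\le5\Lambda\kappa$. For $x_j>\eta$ we have $1/x_j\le2\Lambda\bar x_j$. So at every regular point,

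$$J_j\le C\Lambda^2\frac{\bar x_j}{x_j}+5\Lambda\,\frac{\kappa}{x_j^2}\,\mathbf 1\{x_j\le\eta\}.\tag{12}$$

The first term is covered by (11). For the second, we may assume $\tau<\eta$.

Fix all coordinates except $t=x_j$, and now let $\rho(t)$ denote the density of $\mu$ along this line. The polynomial $p$ has nonnegative coefficients, so it is convex in $t$. Therefore, for $t'\ge t$,

$$p(t')\ge p(t)\left[1+\bar B_j(t)\left(\frac{t'}t-1\right)\right]\ge p(t)\max\Big(1,\kappa(t)\frac{t'}t\Big).$$

If $t\le\eta$ is regular and $t\le t'\le2\eta$, then $U(t')-U(t)\le3$, because $\partial_jU(t)\le1/\eta$ and $\partial_j^2U\le1/2$. Consequently,

$$\rho(t')\ge e^{-3}\rho(t)\max\Big(1,\kappa(t)\frac{t'}t\Big).\tag{13}$$

Call the line *poor* if $\Omega'$ covers less than half the length of $[\eta,2\eta]$. By (13), the mass of the regular points with $t\le\eta$ on a poor line is at most $2e^3$ times the mass of $[\eta,2\eta]\setminus\Omega'$ on that line. Let $\Omega_j$ consist of the regular points of $\Omega'$, except those with $x_j\le\eta$ on poor lines. Then $\mu(\Omega_j^c)\le Ce^{-\Lambda}$.

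On a line that is not poor, take a regular $t\le\eta$ and a point $t_1\in[\eta,2\eta]\cap\Omega'$. Since $\log(t_1/t)\le\log(1/\tau)\le\Lambda$,

$$F(t)^2\le2F(t_1)^2+2\Lambda\int_t^{t_1}F'(t')^2\,t'\,dt'.$$

Multiply by $\kappa(t)\rho(t)/t$, apply (13), and average over $t_1$. This gives

$$\frac{\kappa(t)F(t)^2\rho(t)}t\le C\Lambda\left[\int_{\Omega'}\frac{\bar x_j}{t'}F^2\rho\,dt'+\int F'^2\rho\,dt'\right].$$

Integrate against $dt/t$, which costs another factor $\Lambda$, and then integrate over the lines. By (11),

$$\int_{\Omega_j\cap\{x_j\le\eta\}}\frac{\kappa}{x_j^2}F^2\,d\mu\le C\Lambda^4\|F\|_*^2 .$$

Together with (11) and (12), this proves the lemma. ∎

### 5.4 Proof of Proposition 2

Let $\phi=\mathbb E[\psi\mid\mathbf x]$, which is smooth on $Q$. Take $\mathbf h$ from (F6), and put $\Omega=\bigcap_j\Omega_j$. Apply Lemma 4 to $F=h_j$ and sum over $j$:

$$\int_\Omega\sum_jJ_jh_j^2\,d\mu\le C\Lambda^5(C_P+R^2)\operatorname{Var}_\mu\phi\le CK\Lambda^8\operatorname{Var}_\mu\phi .$$

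No factor $N$ appears, because (F6) bounds the sum of the energies of all components of $\mathbf h$.

By (7), $|\nabla\phi|^2\le1+n/\tau^2$ on $Q$. Split $\operatorname{Var}_\mu\phi=\int\mathbf h\cdot\nabla\phi\,d\mu$ over $\Omega$ and its complement, and use (7) on $\Omega$. The Cauchy–Schwarz inequality yields

$$\operatorname{Var}_\mu\phi\le CK\Lambda^8\int\operatorname{Var}(\psi\mid\mathbf x)\,d\mu+C\,C_P\,(1+n/\tau^2)\,Ne^{-\Lambda}.$$

For $C_0$ large, the last term is at most $\delta/2$. Since $0\le\phi\le1$,

$$\operatorname{Var}\psi=\mathcal E(\psi)+\operatorname{Var}\phi\le\mathcal E(\psi)+\operatorname{Var}_\mu\phi+\pi(Q^c)\le CK\Lambda^8\mathcal E(\psi)+\delta.\qquad∎$$

### 5.5 Smoothing property of the image update

The next lemma bounds the total influence of the complete data on the result of an image update.

**Lemma 5.** *Let $I$ be a set of events and edges. Let $G$ be a function of $(\mathbf f,\mathbf y_{I^c})$ with $|G|\le1$. For $0<\delta_1<1$ and $\lambda=3+2\log(1/\delta_1)$,*

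$$\sum_{a\in I}\|(1-P_a)\Pi G\|^2\le\lambda\,\mathbb E\operatorname{Var}(G\mid\mathbf y)+8N\delta_1^2 .$$

*Proof.* Put $\theta=\Pi G$, $G_j=\mathbb E[G\mid\mathbf y,f_j]-\theta$ and $v_j=\mathbb E[G_j^2\mid\mathbf y]$. The voxels are independent given $\mathbf y$, so

$$\sum_jv_j\le\operatorname{Var}(G\mid\mathbf y).$$

*Edges.* For $e\in I$, (3) gives

$$\frac{\partial\theta}{\partial u_e}=b_e\sum_{j\in e}\operatorname{Cov}(G_j,f_j\mid\mathbf y).$$

By the Gaussian Poincaré inequality and (F3), the edges contribute at most

$$\sum_{e\in I}\frac1{2b_e}\mathbb E\Big(\frac{\partial\theta}{\partial u_e}\Big)^2\le\mathbb E\sum_jb_j\operatorname{Var}(f_j\mid\mathbf y)\,v_j\le\mathbb E\sum_jv_j .$$

*Events.* For an event $a\in I$, let $\theta_a$ be the mean of $G$ under the product of the laws (3), with event $a$ removed from the counts. It does not depend on $z_a$, so

$$\|(1-P_a)\theta\|^2\le\mathbb E(\theta_a-\theta)^2.$$

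If $z_a=0$, then $\theta_a=\theta$. If $z_a=j\ge1$, then

$$\theta_a-\theta=\mathbb E[G_jW_j\mid\mathbf y],\qquad W_j=\frac{f_j^{-1}}{\mathbb E[f_j^{-1}\mid\mathbf y]} .$$

At most $B_j$ events have origin $j$.

If $B_j\ge2$, apply (F2) to the density proportional to $e^{-b_jt^2/2+\zeta_jt}$, at $q=B_j-1,\,B_j,\,B_j+1$. This gives $\operatorname{Var}(W_j\mid\mathbf y)\le1/(B_j-1)$. These events therefore contribute at most $2v_j$.

If $B_j=1$, let $T$ have that same density, and let $m$ be its mean. Then $W_j=m/f_j$. By (F2),

$$\mathbb E[W_j;\,f_j<\delta_1m\mid\mathbf y]=\Pr(T<\delta_1m)\le\delta_1,$$

$$\mathbb E[W_j^2;\,f_j\ge\delta_1m\mid\mathbf y]=\mathbb E[m/T;\,T\ge\delta_1m]\le1+\log(1/\delta_1).$$

Since $|G_j|\le2$, the event contributes at most $2(1+\log(1/\delta_1))v_j+8\delta_1^2$. Summing over $j$ and adding the edges proves the lemma. ∎

### 5.6 The change in variance during one pass

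**Lemma 6.** *Let $\psi_0(\mathbf y)$ take values in $[0,1]$. Put $\psi_l=\Pi P_{S_l}\psi_{l-1}$ and $\Delta=\operatorname{Var}\psi_0-\operatorname{Var}\psi_L$. With $\delta_1$ and $\lambda$ as in Lemma 5,*

$$\mathcal E(\psi_0)\le C\log^2(2L)\left(\lambda\Delta+LN\delta_1^2\right).$$

*Proof.* Let $d_l=(1-P_{S_l})\psi_{l-1}$. Then $\psi_{l-1}-\psi_l=\Pi d_l$ and $\|\psi_l\|^2\le\|\psi_{l-1}\|^2-\|d_l\|^2$. Hence $\sum_l\|d_l\|^2\le\Delta$.

For an interval of sub-iterations $I=\{l_0+1,\dots,l_1\}$, define

$$G_I=\Big(\prod_{l\in I}P_{S_l}\Big)(\psi_{l_0}-\psi_{l_1}).$$

This function is bounded by $1$ and does not depend on the variables redrawn during $I$. By (6) and Lemma 5,

$$\|G_I\|^2=\sum_{l\in I}\langle(1-P_{S_l})\Pi G_I,\,d_l\rangle\le\left(\lambda\|G_I\|^2+8N\delta_1^2\right)^{1/2}\Big(\sum_{l\in I}\|d_l\|^2\Big)^{1/2}.$$

The arithmetic–geometric mean inequality then gives

$$\|G_I\|^2\le\lambda\sum_{l\in I}\|d_l\|^2+3N\delta_1^2.\tag{14}$$

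The operators $\Gamma_l=(1-P_{S_l})P_{S_1}\cdots P_{S_{l-1}}$ are mutually orthogonal projections with sum $1-\mathbb E[\,\cdot\mid\mathbf f]$. Therefore $\mathcal E(\psi_0)=\sum_l\|\Gamma_l\psi_0\|^2$.

Split $\{1,\dots,l-1\}$ into dyadic intervals $I(l,\nu)$, with at most one of each length $2^\nu$. Since $\Gamma_lP_{S_{l'}}=\Gamma_l$ for $l'<l$,

$$\Gamma_l\psi_0=\Gamma_ld_l+\sum_\nu\Gamma_lG_{I(l,\nu)} .$$

For fixed $\nu$, the dyadic intervals of length $2^\nu$ are disjoint. Orthogonality and (14) give

$$\sum_l\|\Gamma_lG_{I(l,\nu)}\|^2\le\sum_{I\text{ dyadic},\,|I|=2^\nu}\|G_I\|^2\le\lambda\Delta+3LN\delta_1^2 .$$

There are at most $1+\log_2L$ values of $\nu$. Minkowski's inequality completes the proof. ∎

### 5.7 Convergence to the posterior

Let $A\psi^{(k)}$ be the density of $\mathbf y$ after $k$ passes, relative to $\pi$. For an $A$-warm start, $0\le\psi^{(k)}\le1$. Write $V_k=\operatorname{Var}\psi^{(k)}$.

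Take $\delta=(\varepsilon/A)^2$, take $\Lambda$ as in (9), and put $\delta_1=e^{-\Lambda}$. Since $L\le n+N^2$, Proposition 2 and Lemma 6 give

$$V_k\le CK\Lambda^{11}(V_k-V_{k+1})+2\delta .$$

Thus $(V_k-2\delta)_+$ shrinks by a factor $1-1/(CK\Lambda^{11})$ in each pass, and $V_k\le3\delta$ once $k\ge CK\Lambda^{12}$. The total variation distance of $\mathbf y$ from its posterior law is then at most $\frac A2\sqrt{3\delta}\le\varepsilon$. The image is drawn from $\pi(\cdot\mid\mathbf y)$, so the same bound holds for $(\mathbf f,\mathbf y)$. This proves Theorem 1(a). ∎

We record two consequences.

*Monte Carlo error.* For a stationary run of $T$ passes and any function $G(\mathbf f)$ with values in $[0,1]$,

$$\operatorname{Var}\Big(\frac1T\sum_{k=1}^TG(\mathbf f^{(k)})\Big)\le\frac{CK\log^{12}((n+2)NKT)}T .$$

Indeed, reweighting the run by $1+G(\mathbf f^{(k)})$ gives $\mathbf y^{(k+1)}$ a density at most $2$. The argument above, with $\varepsilon=1/(2T)$, bounds by $1/T$ every covariance at a lag beyond $CK\Lambda^{12}$.

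*Origin ensembles.* For $\beta=0$, consider the heat-bath form of the origin ensemble algorithm [6]. It redraws one uniformly chosen $z_a$ given all the other origins. Its operator is positive semidefinite, and its Dirichlet form is at least $\mathcal E(\psi)/n$ by (6). By Proposition 2, it comes within $\varepsilon$ of the posterior from an $A$-warm start in $CnK\Lambda^9$ single-event updates.

## 6 Lower Bounds for the COSEM Sampler

### 6.1 No subset order is much faster

We prove Theorem 1(b). Choose a maximizer $\mathbf c$ in (5), scaled so that $\operatorname{Var}(\mathbf c\cdot\mathbf f)=1$. Let $G$ be $\mathbf c\cdot\mathbf f$ minus its median, clipped to $[-1,1]$, and put $\theta=\Pi G$. Clipping is $1$-Lipschitz, so $\|G-\theta\|^2\le1/K$. By (6) and Lemma 5 with $\delta_1=1/(3NK)$, every partition satisfies

$$\sum_l\|(1-P_{S_l})\theta\|^2\le\frac{C\log(2NK)}K.\tag{15}$$

We now use the union bound for sequential projections [29], whose short proof we include. Let $P_1,\dots,P_T$ be the projections used during $k$ passes. Put $\theta_0=\theta$, $\theta_t=\Pi P_t\theta_{t-1}$ and $X=\langle\theta,\theta-\theta_T\rangle$. Then

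$$X=\sum_t\langle(1-P_t)\theta,(1-P_t)\theta_{t-1}\rangle,\qquad\sum_t\|(1-P_t)\theta_{t-1}\|^2\le\|\theta\|^2-\|\theta_T\|^2\le2X .$$

By the Cauchy–Schwarz inequality, $X\le2\sum_t\|(1-P_t)\theta\|^2$.

Start the sampler from $\mathbf f^{\rm init}\sim\pi$. The mean squared change of $\theta(\mathbf y)$ over $k$ passes is $2X$. With (15), this gives

$$\mathbb E\big(G(\mathbf f^{(k)})-G(\mathbf f^{\rm init})\big)^2\le\frac{C(k+1)\log(2NK)}K .$$

By (F1), $\pi(0<G\le1/16)\le1/16$. If $k+1\le cK/\log(2NK)$ with $c$ small enough, Chebyshev's inequality yields

$$\Pr\big(G(\mathbf f^{\rm init})>0,\ G(\mathbf f^{(k)})\le0\big)\le1/8 .$$

The law $\pi(\cdot\mid G>0)$ is a $2$-warm start. From it, $G(\mathbf f^{(k)})>0$ with probability at least $3/4$, whereas $\pi(G>0)=1/2$. ∎

### 6.2 The warm start cannot be dropped

**Proposition 7.** *For every sufficiently large integer $q$, there is a problem with $N=3$, $\beta=0$, $n\le5q^3$ and $K\le Cq$ for which the one-subset sampler has spectral gap at most $C/q^2$. Its mixing time from the worst initial $\mathbf y$ is therefore at least $cq^2$.*

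*Proof.* Take no background, rows $(1,1/q,0)$, $(0,1,1)$, $(1/q,0,0)$, and counts $q^2$, $4q^3$, $0$. Put

$$X=f_1,\qquad Y=f_1+f_2/q,\qquad Z=f_2+f_3.$$

The posterior is the law of three independent variables, conditioned on $0<q(Y-X)<Z$. Here $X$ is exponential with mean $q$, $Y\sim\mathrm{Gamma}(q^2+1)$ and $Z\sim\mathrm{Gamma}(4q^3+1)$. The conditioning event has probability tending to one. Hence

$$m_1\ge cq,\quad m_2,m_3\ge cq^3,\quad\operatorname{Var}f_1\le Cq^2,\quad\operatorname{Var}f_2,\operatorname{Var}f_3\le Cq^4.$$

Since $s_j^2=m_j/D_j$ and $1\le D_j\le2$, we get $K\le\sum_j\operatorname{Var}(f_j)/s_j^2\le Cq$.

The density of $f_2$ at $t$ is proportional to

$$e^{t/q^2}\Pr(Z>t)\int_{t/q}^\infty v^{q^2}e^{-(1+1/q)v}\,dv,$$

with $Z$ unconditioned. This varies by a bounded factor on $(0,2q^2]$. So $G=(1-f_2/q^2)_+$ satisfies $\operatorname{Var}G\ge c\,\pi(f_2\le2q^2)$.

Given $\mathbf y$, $f_2$ is gamma with shape $B_2+1$ and rate $D_2$. If its mean is at most $3q^2/2$, then

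$$\operatorname{Var}(G\mid\mathbf y)\le\frac3{2q^2}\qquad\text{and}\qquad\Pr(f_2\le2q^2\mid\mathbf y)\ge\frac14.$$

Otherwise, dilating by $5/4$ gives

$$\operatorname{Var}(G\mid\mathbf y)\le\Pr(f_2\le q^2\mid\mathbf y)\le(4/5)^{B_2+1}e^{D_2q^2/4}\Pr(f_2\le2q^2\mid\mathbf y),$$

and the prefactor is at most $e^{-cq^2}$. Averaging over $\mathbf y$ gives $\mathbb E\operatorname{Var}(G\mid\mathbf y)\le Cq^{-2}\operatorname{Var}G$, which bounds the gap [9]. The $\mathbf y$-chain is finite and reversible, so the mixing time bound follows [31, Theorem 12.5]. ∎

Thus the missing information rule fails for the spectral gap itself. The additive term $\delta$ in Proposition 2 accounts for slow regions of very small posterior probability.

## 7 Comparison with the EM Algorithm

At an interior MAP solution, the EM algorithm of [4] has Jacobian $1-\mathcal I_{\rm cmp}^{-1}\mathcal I_{\rm obs}$. Here $\mathcal I_{\rm obs}$ is the Hessian of $E_{\rm inc}$, and $\mathcal I_{\rm cmp}$ is the diagonal Hessian of the surrogate, with entries $B_j/f_j^2+b_j$. The local time scale of EM is therefore $\lambda_{\max}(\mathcal I_{\rm obs}^{-1}\mathcal I_{\rm cmp})$. Nearly the same expression bounds $K$.

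**Proposition 8.** *Define*

$$\mathcal I_{\rm obs}=\nabla^2E_{\rm inc}(\mathbf m),\qquad\mathcal I_{\rm cmp}=\operatorname{diag}\Big(\frac{\mathbb EB_j+1}{m_j^2}+b_j\Big).$$

*If $\mathcal I_{\rm obs}$ is invertible, then $K\le4\lambda_{\max}(\mathcal I_{\rm obs}^{-1}\mathcal I_{\rm cmp})$.*

*Proof.* By (4), the Cauchy–Schwarz inequality and (F2),

$$m_j^2\le s_j^2(\mathbb EB_j+1+2b_jm_j^2).$$

Hence $\operatorname{diag}(s_j^{-2})\preceq2\mathcal I_{\rm cmp}$.

The Hessian of $E_{\rm inc}$ has the same null space at every $\mathbf f$, so it is invertible everywhere. For $\mathbf c=\mathcal I_{\rm obs}\mathbf v$, the Cauchy–Schwarz inequality gives

$$\mathbf c^T[\nabla^2E_{\rm inc}(\mathbf f)]^{-1}\mathbf c\le\sum_{i:\,g_i>0}g_i[H\mathbf v]_i^2\frac{\bar g_i(\mathbf f)^2}{\bar g_i(\mathbf m)^4}+\mathbf v^T\nabla^2U\,\mathbf v .$$

By (F2), $\mathbb E\,\bar g_i(\mathbf f)^2\le2\bar g_i(\mathbf m)^2$. Then (F3) gives $\operatorname{Cov}(\mathbf f)\preceq2\mathcal I_{\rm obs}^{-1}$. Combining the two matrix inequalities with (5) proves the claim. ∎

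As an example, take $\beta=0$ and give each voxel an independent gamma prior of shape $2$. This amounts to adding, for each voxel, a bin that sees only that voxel and holds one count. Then $\mathcal I_{\rm obs}\succeq\operatorname{diag}(m_j^{-2})$, so

$$K\le4\max_j(\mathbb EB_j+1).$$

For any scanner, the number of passes needed from a warm start is then at most the expected count in the hottest voxel plus one, up to logarithms. The total count and the number of voxels enter only through those logarithms.

## 8 Conclusions

For flat and quadratic priors, the warm-start mixing time of the COSEM sampler is given, up to logarithmic factors, by the largest eigenvalue $K$ of a rescaled posterior covariance. This holds for each system matrix and data set separately. It justifies monitoring the worst linear function of the image, since no bounded nonlinear statistic decorrelates much more slowly, apart from effects of very small probability. It also shows that the number, balance and order of the subsets change the number of passes by at most logarithmic factors.

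The exponent $12$ has not been optimized. Burn-in from a fixed image is not covered, and Proposition 7 shows that the worst initial state can take time of order at least $K^2$. We have not analyzed the variant that redraws every surrogate variable at each sub-iteration. When the prior dominates the complete data information, that variant may gain from having more subsets.

## References

[1] A. Rangarajan, P. Khurd, I.-T. Hsiao, and G. Gindi, "Convergence proofs for the COSEM-ML and COSEM-MAP algorithms," Tech. Rep. MIPL-03-1, 2003.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statist. Soc. B*, vol. 39, 1977.

[3] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, 1994.

[4] A. R. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. Med. Imag.*, vol. 14, 1995.

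[5] M. A. Tanner and W. H. Wong, "The calculation of posterior distributions by data augmentation," *J. Amer. Statist. Assoc.*, vol. 82, 1987.

[6] A. Sitek, "Representation of photon limited data in emission tomography using origin ensembles," *Phys. Med. Biol.*, vol. 53, 2008.

[7] M. Filipović, É. Barat, T. Dautremer, C. Comtat, and S. Stute, "PET reconstruction of the posterior image probability, including multimodal images," *IEEE Trans. Med. Imag.*, vol. 38, 2019.

[8] E. C. Faye, M. D. Fall, N. Dobigeon, and É. Barat, "Bregman geometry-aware split Gibbs sampling for Bayesian Poisson inverse problems," arXiv:2511.12257.

[9] J. S. Liu, W. H. Wong, and A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, vol. 81, 1994.

[10] S. K. Sahu and G. O. Roberts, "On convergence of the EM algorithm and the Gibbs sampler," *Statistics and Computing*, vol. 9, 1999.

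[11] D. A. van Dyk and X.-L. Meng, "The art of data augmentation," *J. Comput. Graph. Statist.*, vol. 10, 2001.

[12] J. L. Schafer, *Analysis of Incomplete Multivariate Data*, Chapman & Hall, 1997.

[13] F. Ascolani, H. Lavenant, and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv:2410.00858.

[14] F. Ascolani and G. Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression," arXiv:2505.14343.

[15] F. Ascolani, P. Manildo, and G. Zanella, "A fast non-reversible sampler for Bayesian mixture models," arXiv:2510.03226.

[16] J. Jonasson, "The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes," arXiv:2610.08103.

[17] R. Wang, X. Chen, and S. Chewi, "Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference," arXiv:2602.22369.

[18] B. He, C. De Sa, I. Mitliagkas, and C. Ré, "Scan order in Gibbs sampling: Models in which it matters and bounds on how much," in *Adv. Neural Inf. Process. Syst.*, 2016.

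[19] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[20] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[21] B. Klartag, "Needle decompositions in Riemannian geometry," *Mem. Amer. Math. Soc.*, vol. 249, 2017.

[22] A. V. Kolesnikov and E. Milman, "Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary," *J. Geom. Anal.*, vol. 27, 2017.

[23] Y. Kook and S. S. Vempala, "Spectral gaps of hit-and-run and coordinate hit-and-run," arXiv:2608.16878.

[24] "A direct approach to transferring Poincaré inequalities from diffusions to Markov chains," arXiv:2612.42881.

[25] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[26] C. Borell, "Complements of Lyapunov's inequality," *Math. Ann.*, vol. 205, 1973.

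[27] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[28] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, 1983.

[29] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[30] M. Röckner and F.-Y. Wang, "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups," *J. Funct. Anal.*, vol. 185, 2001.

[31] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., Amer. Math. Soc., 2017.
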